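\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{exm}[thm]{Example}

\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\KK}{\mathbf K}
\newcommand{\DD}{\mathcal D}
\newcommand{\one}{\mathbf 1}
\newcommand{\op}{\mathrm{op}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title{A determinantal refinement of the \v{S}id\'ak--Khatri and Gaussian correlation inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For origin-symmetric convex sets with non-empty interior, we bound the ratio of the two sides of the Gaussian correlation inequality from below by a power of a ratio of determinants. The determinants are built from the covariances of the Gaussian measure conditioned on each set, and the power depends neither on the dimension nor on the number of sets. As a consequence, the equality case is stable at the level of covariances. For slabs we give a version with the best possible weights, which contains both the \v{S}id\'ak--Khatri inequality and Vaaler's theorem.
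\end{abstract}

\section{Introduction}
In 1967, \v{S}id\'ak \cite{Sidak} and Khatri \cite{Khatri} showed that if $X_1,\dots,X_n$ are jointly Gaussian, each with law $N(0,1)$, and $t_1,\dots,t_n>0$, then
\[
 \frac{\Pr(|X_i|\le t_i\ \forall i\in[n])}{\prod_{i=1}^n\Pr(|X_i|\le t_i)}\ge 1 .
\]
Assouline, Chor and Sadovsky \cite{ACS} made this ratio an object of study. They proved that it is non-increasing in each $t_i$, and observed that a better lower bound on it would raise the guaranteed level of \v{S}id\'ak's confidence rectangle. We ask how large the ratio has to be, first for slabs and then for general symmetric convex sets. For slabs there is a simple answer.

\begin{thm}[Determinantal \v{S}id\'ak--Khatri inequality]\label{thm:slabs}
Let $X_i$ and $t_i$ be as above, and let $\Sigma$ be the covariance matrix of $(X_1,\dots,X_n)$. Put $p_i=\Pr(|X_i|\le t_i)$ and $A=\diag(p_i^{-2}-1)$. Then
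\begin{equation}\label{eq:slabs}
 \Pr(|X_i|\le t_i\ \forall i\in[n])\ge\det(I+A\Sigma)^{-1/2}\ge\prod_{i=1}^np_i .
\end{equation}
\end{thm}

Now let $X_1,\dots,X_m$ be jointly Gaussian vectors, where $X_j$ is standard in $\RR^{n_j}$, and let $\Sigma$ be their joint covariance matrix, which may be singular. Let $K_j\subseteq\RR^{n_j}$ be symmetric convex sets. Throughout, this term means origin-symmetric convex sets with non-empty interior. Royen's Gaussian correlation inequality \cite{Royen} says that
\[
 R:=\frac{\Pr(X_j\in K_j\ \forall j\in[m])}{\prod_{j=1}^m\Pr(X_j\in K_j)}\ge1 .
\]
If each indicator $\one_{K_j}$ is replaced by a Gaussian weight $e^{-\ip{A_jx}{x}/2}$ with $A_j\ge0$, the ratio becomes
\[
 \DD(A)=\left(\frac{\det(I+A)}{\det(I+A\Sigma)}\right)^{1/2},\qquad A=\diag(A_1,\dots,A_m),
\]
which is at least $1$ by Fischer's inequality. In this notation Theorem~\ref{thm:slabs} reads $R\ge\DD(A)$.

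Our main result finds such a weight for every symmetric convex set $K$. With $G$ a standard Gaussian vector, let
\[
 C_K=I-\Cov(G\mid G\in K).
\]
This matrix satisfies $0\le C_K<I$, and it records how much variance $K$ removes in each direction. In the statements below $c>0$ is a universal constant. One may take $c=10^{-6}$; we have not tried to optimize it.

\begin{thm}[Determinantal Gaussian correlation inequality]\label{thm:main}
Let $X_j$ and $K_j$ be as above, and let $C=\diag(C_{K_1},\dots,C_{K_m})$. Then
\[
 R\ge\DD(C^2)^{c}.
\]
In particular, for symmetric convex sets $K_1,\dots,K_m\subseteq\RR^d$ and the standard Gaussian measure $\gamma$,
\begin{equation}\label{eq:geometric}
 \frac{\gamma(K_1\cap\dots\cap K_m)}{\gamma(K_1)\cdots\gamma(K_m)}\ge
 \left(\frac{\prod_j\det(I+C_{K_j}^2)}{\det\big(I+\sum_jC_{K_j}^2\big)}\right)^{c/2}.
\end{equation}
\end{thm}

The square in $C^2$ cannot be replaced by a lower power (Example~\ref{ex:balls}). Both sides are multiplicative over independent copies of the configuration, so the bound loses nothing on passing to products, whose measure is exponentially small.

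For two sets we prove a bound which, like the ratio itself, tends to infinity when both sets shrink to the origin. Here and below $\|\cdot\|$ is the Hilbert--Schmidt norm.

\begin{thm}\label{thm:two}
Let $K,T\subseteq\RR^d$ be symmetric convex sets. Then
\[
 \frac{\gamma(K\cap T)}{\gamma(K)\gamma(T)}\ge\det(I-C_K^2C_T^2)^{-c}\ge\exp\big(c\,\|C_KC_T\|^2\big).
\]
\end{thm}

We give two consequences. Nakamura and Tsuji \cite{NT} proved that equality in Royen's inequality forces $K$ to be a cylinder along some subspace and $T$ to be a cylinder along its orthogonal complement. Up to a null set, $K$ is a cylinder in the direction $u$ exactly when $C_Ku=0$ (see \cite{DNS,NT}). The first consequence is thus a dimension-free stability version of their result. We write $\|\cdot\|_4$ for the Schatten $4$-norm, which dominates the operator norm.

\begin{cor}\label{cor:stability}
Let $K,T\subseteq\RR^d$ be symmetric convex sets with $\gamma(K\cap T)\le e^{\varepsilon}\gamma(K)\gamma(T)$. Then there is an orthogonal projection $P$ such that
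\[
 \|C_K(I-P)\|_4\le7\varepsilon^{1/4}\qquad\text{and}\qquad\|C_TP\|_4\le7\varepsilon^{1/4}.
\]
\end{cor}

The second consequence concerns non-degenerate configurations. For these, $\log R$ is comparable to the mutual information $-\frac12\log\det\Sigma$ of the vectors $X_j$ themselves.

\begin{cor}\label{cor:twosided}
In the setting of Theorem~\ref{thm:main}, assume that $\Sigma\ge\delta I$ and $C\ge\delta I$ for some $\delta\in(0,1)$. Then
\[
 (\det\Sigma)^{-c\delta^5}\le R\le(\det\Sigma)^{-1/2}.
\]
\end{cor}

\section{Background}
We write $\gamma_\Sigma$ for the centered Gaussian measure with covariance $\Sigma$, and $\gamma=\gamma_I$ in every dimension. Symmetric matrices are compared in the positive semidefinite order, and $H_+$ is the positive part of $H$. For matrices, $\ip{A}{B}=\tr(A^\top B)$, and $\|\cdot\|_\op$ is the operator norm. Finally, $[n]=\{1,\dots,n\}$.

Royen's proof is presented in \cite{LM}, and E.~Milman \cite{Milman} found a second one. Nakamura and Tsuji \cite{NT} extended the inequality to convex sets with Gaussian barycenter at the origin, and Courtade \cite{Courtade} proved an entropic version. For rectangles with special correlation structures, improved bounds appear in \cite{Royen20}. We know of two earlier lower bounds on the ratio for general symmetric convex sets.

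The first is due to De, Nadimpalli and Servedio \cite{DNS}. In our notation, they bound $\gamma(K\cap T)-\gamma(K)\gamma(T)$ from below by a constant multiple of $\min\{w,w/\log^2(1/w)\}$, where $w=\frac12\gamma(K)\gamma(T)\tr(C_KC_T)$. The resulting lower bound on the ratio grows at most linearly with the dimension.

The second is the strong Gaussian correlation inequality
\[
 \gamma(K+T)\gamma(K\cap T)\ge\gamma(K)\gamma(T).
\]
It was conjectured by Tehranchi \cite{Tehranchi}, verified in special cases in \cite{ACS}, and proved by Milman, Nakamura and Tsuji \cite{MNT}; see also Al-Ghattas and Gamarnik \cite{AG}. It reduces to Royen's inequality when $K+T=\RR^d$. This is always the case for the two cylinders defined by the events $\{X_1\in K_1\}$ and $\{X_2\in K_2\}$ when $\Sigma$ is non-singular.

For instance, suppose that $X_1,X_2\in\RR^k$ have cross-covariance $\frac12I$ and that $C\ge\delta I$ for a fixed $\delta>0$. The two bounds above give at most $1+O(k)$ and $1$, respectively, while Theorem~\ref{thm:main} shows that $R$ is exponential in $k$. In other regimes the earlier bounds are better, and our results do not replace them.

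Our proof perturbs Royen's inequality in two ways, by changing the covariance and by translating the sets. Covariance conditions underlie the analysis of equality in \cite{NT,MNT}, and in \cite{AG} infinitesimal perturbations of these two kinds are used to show that $C_KC_T=0$ at an extremizer. To obtain a dimension-free estimate we need perturbations of finite size in all directions at once. We take the translation to be a Gaussian random vector, and control all errors in the Hilbert--Schmidt norm.

We rely on two known results. The first is the monotone form of Royen's theorem, which is what his proof establishes \cite{Royen,LM,Tehranchi}.

\begin{thm}[Royen]\label{thm:royen}
Let $G,G'$ be independent standard Gaussian vectors in $\RR^d$, and let $K,T\subseteq\RR^d$ be symmetric convex sets. Then $\Pr(G\in K,\ tG+\sqrt{1-t^2}\,G'\in T)$ is non-decreasing in $t\in[0,1]$.
\end{thm}

Regard $R$ as a function of $\Sigma$. Apply Theorem~\ref{thm:royen} with $t=1/\sqrt2$ to the $j$-th event and the intersection of the others, for $j=1,\dots,m$ in turn. This halves every off-diagonal block of $\Sigma$, and so
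\begin{equation}\label{eq:halving}
 R(\Sigma)\ge R\big(\tfrac12(I+\Sigma)\big).
\end{equation}

The second result combines the Brascamp--Lieb inequality \cite{BL} with the improved Poincar\'e inequality of Cordero-Erausquin, Fradelizi and Maurey \cite{CFM}.

\begin{thm}[\cite{BL,CFM}]\label{thm:CFM}
Let $Y$ be a random vector with mean zero whose density with respect to $\gamma$ is log-concave. Then $\Cov(Y)\le I$, and for every symmetric matrix $H$,
\[
 \Var\ip{HY}{Y}\le2\,\EE|HY|^2\le2\|H\|^2 .
\]
\end{thm}

Log-concavity with respect to $\gamma$ is preserved under translations, so any vector with such a density may be recentered before the theorem is applied.

\section{Proofs}
\subsection{The determinantal \v{S}id\'ak--Khatri inequality}
We compare an interval with a Gaussian weight of the same mass. This idea is Vaaler's \cite{Vaaler}, and it was applied to Gaussian measures of sections of the cube by Barthe, Gu\'edon, Mendelson and Naor \cite{BGMN}. We have not seen \eqref{eq:slabs} stated, but it needs no further idea.

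\begin{proof}[Proof of Theorem~\ref{thm:slabs}]
Put $a_i=p_i^{-2}-1$, so that $\EE e^{-a_iX_i^2/2}=p_i$. Fix $k\in[n]$ and define
\[
 F(x)=\prod_{i<k}e^{-a_ix_i^2/2}\prod_{i>k}\one_{\{|x_i|\le t_i\}},\qquad
 g(s)=\one_{\{|s|\le t_k\}}-e^{-a_ks^2/2}.
\]
Write $X=X_kv+X'$, where $v\in\RR^n$ and $X'$ is a centered Gaussian vector independent of $X_k$. The function $h(s)=\EE F(sv+X')$ is even, and it is log-concave by Pr\'ekopa's theorem. Hence it is non-increasing in $|s|$, and $g(s)(h(s)-h(t_k))\ge0$ for all $s$. Since $\EE g(X_k)=0$, we get
\[
 \EE[g(X_k)F(X)]=\EE\big[g(X_k)(h(X_k)-h(t_k))\big]\ge0 .
\]
Thus replacing the indicators one at a time by their weights never increases the expectation, and
\[
 \Pr(|X_i|\le t_i\ \forall i\in[n])\ge\EE e^{-\ip{AX}{X}/2}=\det(I+A\Sigma)^{-1/2}.
\]
The second inequality in \eqref{eq:slabs} is Hadamard's inequality for $I+A^{1/2}\Sigma A^{1/2}$.
\end{proof}

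\begin{rem}
No larger weight depending only on the threshold is admissible in $R\ge\DD(A)$. Indeed, for $X_1=\dots=X_n$, equal thresholds and a common weight $a$, this inequality reads $p^{-2(n-1)}\ge(1+a)^n/(1+na)$. Letting $n\to\infty$ gives $a\le p^{-2}-1$.

To recover Vaaler's theorem, let $u_1,\dots,u_n$ be non-zero vectors spanning $\RR^d$. Take $X_i=\ip{G}{u_i}/|u_i|$ and $t_i=\varepsilon/(2|u_i|)$, and let $\varepsilon\to0$. Then \eqref{eq:slabs} becomes
\[
 \mathrm{Vol}\{x:|\ip{x}{u_i}|\le\tfrac12\ \forall i\in[n]\}\ge\det\Big(\sum_iu_iu_i^\top\Big)^{-1/2}.
\]
\end{rem}

\subsection{Two convex sets}
For the rest of the paper we use the notation of Theorem~\ref{thm:main}, together with $n=\sum_jn_j$ and
\[
 \KK=K_1\times\dots\times K_m,\qquad N=\Sigma-I,\qquad M=CNC,\qquad\Delta=\log R\ge0 .
\]
Note that $C=C_\KK$, and that the diagonal blocks of $N$ and $M$ vanish. For $\Sigma>0$ and $y\in\RR^n$ put
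\[
 V_\Sigma(y)=-\log\gamma_\Sigma(\KK-y),\qquad V=V_I,
\]
so that $\Delta=V(0)-V_\Sigma(0)$.

We need three lemmas. The first two are Taylor estimates, for a change of covariance and for a random translation. The third is Royen's inequality for translated sets.

\begin{lem}\label{lem:cov}
For every symmetric convex set $K$ and every symmetric matrix $H>-I$,
\[
 \Big|\log\gamma_{I+H}(K)-\log\gamma(K)+\tfrac12\tr(C_KH)\Big|\le\tfrac12\tr\big(H^2(I+H)^{-1}\big).
\]
\end{lem}

\begin{lem}\label{lem:shift}
Let $0\le B\le I$ and let $\theta$ have law $\gamma_B$. Then
\[
 \EE V(\theta)\le V(0)+\tfrac12\tr(CB)+\tfrac14\|B\|^2,\qquad
 \EE|\nabla V(\theta)-C\theta|^2\le3\|B\|^2 .
\]
\end{lem}

\begin{lem}\label{lem:translated}
Assume that $\Sigma>0$. Let $y,\theta\in\RR^n$, and put $a=\nabla V(\theta)$ and $w=y-\theta+a$. Then
\[
 V_\Sigma(y)\le V(\theta)-\tfrac12|a|^2+\tfrac12\ip{\Sigma^{-1}w}{w}.
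\]
\end{lem}

Their proofs are at the end of this subsection. We first use Lemma~\ref{lem:cov} to show that when $\Delta$ is small, the covariance of $X$ conditioned on $\KK$ is nearly determined by $C$ and $\Sigma$.

\begin{prop}\label{prop:gradient}
Let $m$ be arbitrary and assume that $\Sigma\ge\frac12I$. Put $U=\Sigma^{1/2}$, $\widetilde C=C_{U^{-1}\KK}$ and $E=\widetilde CU^{-1}-UC$. Then $\|E\|^2\le28\Delta$.
\end{prop}

\begin{proof}
We begin with an elementary fact. If $O,F$ are matrices of the same size, $O^\top O=I$, and $h=O^\top F+F^\top O+2F^\top F$, then
\begin{equation}\label{eq:elementary}
 I+h>0\qquad\text{and}\qquad\tr\big(h^2(I+h)^{-1}\big)\le4\|F\|^2 .
\end{equation}
Indeed, let $x$ be a unit eigenvector of $h$ with eigenvalue $\lambda$, and put $v=\ip{Ox}{Fx}$ and $w=|Fx|^2\ge v^2$. Then $\lambda=2(v+w)\ge-\frac12$, and
\[
 \lambda^2\le4w(1+2v+w)\le4w(1+\lambda).
\]
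Summing over an orthonormal eigenbasis gives \eqref{eq:elementary}.

Now let $F$ be any $n\times n$ matrix, and put $H=UF+F^\top U+2F^\top F$ and $J=U^{-1}\widetilde CU^{-1}$. The matrix $U^{-1}HU^{-1}$ has the form above for the pair $(I,FU^{-1})$, and $\|FU^{-1}\|^2\le2\|F\|^2$. So $\Sigma+H>0$, and Lemma~\ref{lem:cov} for the set $U^{-1}\KK$ gives
\[
 \log\gamma_{\Sigma+H}(\KK)\le\log\gamma_\Sigma(\KK)-\tfrac12\tr(JH)+4\|F\|^2 .
\]
The diagonal block $H_{jj}$ has the same form for the $j$-th column blocks of $U$ and $F$, because $\Sigma_{jj}=I$. By Royen's inequality for $\Sigma+H$ and Lemma~\ref{lem:cov} for each $K_j$,
\[
 \log\gamma_{\Sigma+H}(\KK)\ge\sum_j\log\gamma_{I+H_{jj}}(K_j)\ge\log\gamma(\KK)-\tfrac12\tr(CH)-2\|F\|^2 .
\]
Since $E=U(J-C)$ and $J-C\ge-I$, the two displays yield
\[
 \Delta\ge\tfrac12\tr\big((J-C)H\big)-6\|F\|^2\ge\ip{E}{F}-7\|F\|^2 .
\]
Choose $F=E/14$.
\end{proof}

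Combining this with a random translation gives the central estimate.

\begin{prop}\label{prop:two}
Let $m=2$ and $\rho=\EE X_1X_2^\top$. Then $\|C_{K_1}\rho\,C_{K_2}\|^2\le1728\Delta$.
\end{prop}

\begin{proof}
The non-zero eigenvalues of $M$ are plus and minus the non-zero singular values of $C_{K_1}\rho\,C_{K_2}$, so the claim is $\|M_+\|^2\le1728\Delta$. Replacing $\Sigma$ by $\frac12(I+\Sigma)$ halves $M$, and by \eqref{eq:halving} it does not increase $\Delta$. As $\|\rho\|_\op\le1$, it suffices to prove that
\[
 \|M_+\|^2\le432\Delta\qquad\text{whenever}\quad\tfrac12I\le\Sigma\le\tfrac32I .
\]

Put $L=I+NC$ and $e(\theta)=\nabla V(\theta)-C\theta$. Apply Lemma~\ref{lem:translated} with $y=L\theta$. Then $a=C\theta+e$ and $w=\Sigma C\theta+e$, and the terms linear in $e$ cancel:
\[
 \ip{\Sigma^{-1}w}{w}-|a|^2=\ip{M\theta}{\theta}+\ip{(\Sigma^{-1}-I)e}{e}\le\ip{M\theta}{\theta}+|e|^2 .
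\]
Let $\theta$ have law $\gamma_B$, where $0\le B\le I$. By Lemma~\ref{lem:shift},
\begin{equation}\label{eq:upper}
 \EE V_\Sigma(L\theta)\le V(0)+\tfrac12\tr\big((C+M)B\big)+\tfrac74\|B\|^2 .
\end{equation}

We now bound the same quantity from below. With $U,\widetilde C,E$ as in Proposition~\ref{prop:gradient}, put $H=U^{-1}LBL^\top U^{-1}\ge0$. By Jensen's inequality and Lemma~\ref{lem:cov},
\[
 \EE V_\Sigma(L\theta)\ge-\log\gamma_{\Sigma+LBL^\top}(\KK)\ge V_\Sigma(0)+\tfrac12\tr(\widetilde CH)-\tfrac12\|H\|^2 .
\]
Write $S=I-C$, so that $L=S+\Sigma C$. Then
\[
 L^\top\Sigma^{-1}L=S\Sigma^{-1}S+2SC+C\Sigma C\le2S^2+2SC+\tfrac32C^2\le2I,
\]
and hence $\|H\|\le2\|B\|$. Next, $\widetilde C=UCU+EU$, and $\|EU\|^2\le42\Delta$ by Proposition~\ref{prop:gradient}. Finally, $\tr(UCUH)=\tr(L^\top CLB)$, and
\[
 L^\top CL=C+2M+CNCNC\ge C+2M.
\]
Together these give
\begin{equation}\label{eq:lower}
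 \EE V_\Sigma(L\theta)\ge V_\Sigma(0)+\tfrac12\tr\big((C+2M)B\big)-\sqrt{42\Delta}\,\|B\|-2\|B\|^2 .
\end{equation}
Comparing \eqref{eq:upper} and \eqref{eq:lower}, we obtain
\[
 \tfrac12\tr(MB)\le\Delta+\sqrt{42\Delta}\,\|B\|+\tfrac{15}4\|B\|^2\le3\Delta+9\|B\|^2 .
\]
Since $\|M\|_\op\le\frac12$, we may choose $B=M_+/36$. This gives $\|M_+\|^2/144\le3\Delta$, as required.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
Take $X_1=X_2=G$, $K_1=K$ and $K_2=T$. Proposition~\ref{prop:two} gives
\begin{equation}\label{eq:HS}
 \|C_KC_T\|^2\le1728\Delta .
\end{equation}
It remains to account for the directions in which both sets are thin. Put $S_K=I-C_K$ and $S_T=I-C_T$, and let $w_1\le\dots\le w_d$ be the eigenvalues of $S_K+S_T$.

For a matrix $0<\tau\le I$ we have $\gamma\ge(\det\tau)^{1/2}\gamma_\tau$ as measures. Jensen's inequality for $\gamma(\cdot\mid K)$ gives
\[
 \log\frac{\gamma_\tau(K)}{\gamma(K)}\ge-\tfrac12\log\det\tau-\tfrac12\tr\big((\tau^{-1}-I)S_K\big),
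\]
and the same holds for $T$. By Royen's inequality for $\gamma_\tau$, it follows that
\[
 2\Delta\ge-\log\det\tau-\tr\big((\tau^{-1}-I)(S_K+S_T)\big).
\]
Let $\tau$ have the eigenvectors of $S_K+S_T$, with eigenvalue $w_k$ if $w_k<1/e$ and $1$ otherwise. Then $2\Delta\ge\sum_k\log_+\frac1{ew_k}$.

Let $g_1\le\dots\le g_d$ be the eigenvalues of
\[
 \Gamma=I-C_KC_T^2C_K=(I-C_K^2)+C_K(I-C_T^2)C_K\ge S_K+C_KS_TC_K .
\]
We have $S_T=(C_K+S_K)S_T(C_K+S_K)\le2C_KS_TC_K+2S_K$. Hence $S_K+S_T\le3\Gamma$, and $w_k\le3g_k$. For $g\in(0,1]$,
\[
 1-g\le\log\frac1g\le3(1-g)+\log_+\frac1{3eg}.
\]
Here the upper bound follows from $\log(3e)\le3(1-\frac1{3e})$, directly for $g\le\frac1{3e}$ and by convexity for $g\ge\frac1{3e}$. Since $\sum_k(1-g_k)=\|C_KC_T\|^2$, summing over $k$ gives
\[
 \|C_KC_T\|^2\le-\log\det\Gamma\le3\|C_KC_T\|^2+2\Delta\le5186\Delta .
\]
As $\det\Gamma=\det(I-C_K^2C_T^2)$, both inequalities of the theorem follow.
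\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:stability}]
We use the argument of Powers and St{\o}rmer \cite{PS}. Put $A=C_K+C_T$, $B=|C_K-C_T|$ and $Z=\frac12(A-B)$. If $x$ is a unit eigenvector of $A-B$ with eigenvalue $\lambda$, then, because $A,B\ge0$,
\[
 |\ip{(A^2-B^2)x}{x}|=|\lambda|\,\ip{(A+B)x}{x}\ge\lambda^2 .
\]
Hence $\|A-B\|_4^4\le\|A^2-B^2\|^2$. Since $A^2-B^2=2(C_KC_T+C_TC_K)$, inequality \eqref{eq:HS} gives $\|Z\|_4^4\le\|C_KC_T\|^2\le7^4\varepsilon$.

Let $P$ be the orthogonal projection onto the range of $(C_K-C_T)_+$. We have $C_K=Z+(C_K-C_T)_+$ and $C_T=Z+(C_T-C_K)_+$. Therefore $C_K(I-P)=Z(I-P)$ and $C_TP=ZP$, which proves the claim.
\end{proof}

We now prove the three lemmas.

\begin{proof}[Proof of Lemma~\ref{lem:cov}]
Put $W=(I+H)^{-1}-I$ and $q=\tr(H^2(I+H)^{-1})$. For $s\in[0,1]$ let
\[
 \phi(s)=\log\gamma_{(I+sW)^{-1}}(K),\qquad W_s=W(I+sW)^{-1}.
\]
Differentiating under the integral sign gives $\phi'(0)=\frac12\tr(C_KW)$ and
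\[
 \phi''(s)=-\tfrac12\|W_s\|^2+\tfrac14\Var\ip{W_sY}{Y},
\]
where $Y$ is a standard Gaussian vector conditioned on $(I+sW)^{1/2}K$. By Theorem~\ref{thm:CFM}, $-\frac12\|W_s\|^2\le\phi''(s)\le0$. Moreover $\int_0^1\|W_s\|^2\,ds=\tr(W^2(I+W)^{-1})=q$. Thus
\[
 -\tfrac12q\le\phi(1)-\phi(0)-\tfrac12\tr(C_KW)\le0 .
\]
Since $W+H=H^2(I+H)^{-1}$ and $0\le C_K\le I$, we also have $0\le\frac12\tr(C_K(W+H))\le\frac12q$. Add the two estimates.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:shift}]
We have $V(x)=V(0)+\frac12|x|^2-\Lambda(x)$, where $\Lambda$ is the logarithmic Laplace transform of $\gamma(\cdot\mid\KK)$. So $V$ is smooth and even, and $\nabla^2V(0)=C$.

The derivatives of $\Lambda$ at a point are the cumulants of the corresponding exponential tilt. Let $Y$ have this tilted law, recentered, and let $S=\Cov(Y)$. For symmetric matrices $H,H'$ and a vector $v$,
\begin{align*}
 \nabla^3\Lambda[H,v]&=\Cov\big(\ip{HY}{Y},\ip{v}{Y}\big),\\
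 \nabla^4\Lambda[H,H']&=\Cov\big(\ip{HY}{Y},\ip{H'Y}{Y}\big)-2\tr(HSH'S).
\end{align*}
Theorem~\ref{thm:CFM} applies to $Y$. In particular, the second line is a difference of two positive semidefinite bilinear forms, each of norm at most $2$. Hence, at every point,
\begin{equation}\label{eq:cumulants}
 |\nabla^3V[H,v]|\le\sqrt2\,\|H\|\,|v|,\qquad|\nabla^4V[H,H']|\le2\|H\|\,\|H'\| .
\end{equation}

Put $\bar C_t=\EE\nabla^2V(\sqrt t\,\theta)$ for $t\in[0,1]$. Gaussian integration by parts gives
\[
 \frac d{dt}\ip{\bar C_t}{H}=\tfrac12\EE\nabla^4V(\sqrt t\,\theta)[H,B],\qquad
 \frac d{dt}\EE V(\sqrt t\,\theta)=\tfrac12\tr(\bar C_tB).
\]
The first identity and \eqref{eq:cumulants} show that $\|\bar C_t-C\|\le t\|B\|$. Integrating the second identity then proves the first assertion.

For the second assertion, choose coordinates in which $B=\diag(b_1,\dots,b_n)$. The function $\nabla V(x)-Cx$ is odd, so it has mean zero under $\gamma_B$. Using the Gaussian Poincar\'e inequality twice, and $b_k\le1$, we get
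\begin{align*}
 \EE|\nabla V(\theta)-C\theta|^2&\le\sum_{i,k}b_k\,\EE\big(\partial_{ik}V(\theta)-C_{ik}\big)^2\\
 &\le\|\bar C_1-C\|^2+\sum_{i,k,l}b_kb_l\,\EE\big(\partial_{ikl}V(\theta)\big)^2 .
\end{align*}
The first term is at most $\|B\|^2$. In the second, $b_kb_l\le\frac12(b_k^2+b_l^2)$, and $\sum_{i,k}(\partial_{ikl}V)^2\le2$ for each $l$ by \eqref{eq:cumulants}. So the second term is at most $2\|B\|^2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:translated}]
Call $f(x)=\prod_jf_j(x_j)$ admissible if each $f_j$ is log-concave and $f_j\,d\gamma$ is a probability measure on $\RR^{n_j}$ with mean zero. For admissible $f$ and every $z\in\RR^n$,
\begin{equation}\label{eq:tilted}
 \mathcal I(f,z):=\int e^{\ip{z}{x}}f(x)\,d\gamma_\Sigma(x)\ge1 .
\end{equation}
This is known: see \cite{NT} for $z=0$ and \cite[Corollary 2]{Courtade} in general. For completeness we derive it from Royen's inequality, by the self-convolution argument used in \cite{NT,Mulgund}.

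Put $f^*(x)=\int f(\frac{x+y}{\sqrt2})f(\frac{x-y}{\sqrt2})\,d\gamma(y)$. Then $f^*d\gamma$ is the law of $(Y+Y')/\sqrt2$ for independent $Y,Y'$ with law $f\,d\gamma$, and $f^*$ is admissible by Pr\'ekopa's theorem. For fixed $x$, the integrand is a product of even log-concave functions of the blocks $y_j$. Royen's inequality, applied to their level sets, gives
\begin{align*}
 \mathcal I(f,z)^2&=\iint e^{\sqrt2\ip{z}{x}}f\Big(\frac{x+y}{\sqrt2}\Big)f\Big(\frac{x-y}{\sqrt2}\Big)\,d\gamma_\Sigma(y)\,d\gamma_\Sigma(x)\\
 &\ge\mathcal I(f^*,\sqrt2z).
\end{align*}
By Theorem~\ref{thm:CFM} and Markov's inequality, $f\,d\gamma$ gives mass at least $\frac12$ to the centered ball of radius $\sqrt{2n}$, for every admissible $f$. Let $\ell>0$ be the minimum of $d\gamma_\Sigma/d\gamma$ on this ball. After $k$ iterations we obtain
\[
 \mathcal I(f,z)^{2^k}\ge\tfrac12\ell\exp\big(-2^{k/2}\sqrt{2n}\,|z|\big).
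\]
Taking roots and letting $k\to\infty$ proves \eqref{eq:tilted}.

Now condition $G+\theta$ on lying in $\KK$. Its mean is $\nabla\Lambda(\theta)=\theta-a$. After recentering, its density with respect to $\gamma$ is the admissible function
\[
 f(x)=e^{V(\theta)-|a|^2/2+\ip{a}{x}}\,\one_\KK(x+\theta-a).
\]
Since $y=\theta-a+w$, shifting $\gamma_\Sigma$ by $w$ gives
\begin{align*}
 \gamma_\Sigma(\KK-y)&=\int\one_\KK(x+\theta-a)\,e^{\ip{\Sigma^{-1}w}{x}-\ip{\Sigma^{-1}w}{w}/2}\,d\gamma_\Sigma(x)\\
 &=e^{-V(\theta)+|a|^2/2-\ip{\Sigma^{-1}w}{w}/2}\;\mathcal I(f,\Sigma^{-1}w-a).
\end{align*}
The lemma follows from \eqref{eq:tilted}.
\end{proof}

\subsection{Any number of convex sets}
To get a constant independent of $m$, we split the sets at random into two groups. Proposition~\ref{prop:two} is applied between the groups, and Proposition~\ref{prop:gradient} within each of them.

\begin{prop}\label{prop:many}
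For every $m$ and $\Sigma$, and every symmetric $n\times n$ matrix $B$,
\[
 \tr(BM)\le336\,\|B\|\sqrt\Delta+112\,\|B\|_\op\,\Delta .
\]
\end{prop}

\begin{proof}
By \eqref{eq:halving}, it suffices to prove this with both constants halved when $\Sigma\ge\frac12I$.

Let $\sigma$ be a non-empty proper subset of $[m]$, with complement $\sigma'$. Write $\Delta_\sigma,C_\sigma,U_\sigma,\widetilde C_\sigma,E_\sigma$ for the objects of Proposition~\ref{prop:gradient} attached to the subfamily $(X_j,K_j)_{j\in\sigma}$. Put $Z_\sigma=\widetilde C_\sigma U_\sigma^{-1}$, so that
\[
 U_\sigma C_\sigma=Z_\sigma-E_\sigma,\qquad\|Z_\sigma\|_\op\le\sqrt2,\qquad\|E_\sigma\|^2\le28\Delta_\sigma .
\]
The same holds for $\sigma'$. We have $\Delta=\Delta_\sigma+\Delta_{\sigma'}+\Delta_*$, where $\Delta_*$ is the logarithm of the ratio for the two events $\{X_j\in K_j\ \forall j\in\sigma\}$ and $\{X_j\in K_j\ \forall j\in\sigma'\}$. All three terms are non-negative.

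The standard Gaussian vectors $U_\sigma^{-1}(X_j)_{j\in\sigma}$ and $U_{\sigma'}^{-1}(X_j)_{j\in\sigma'}$ have cross-covariance $\rho=U_\sigma^{-1}\Sigma_{\sigma\sigma'}U_{\sigma'}^{-1}$, and $\|\rho\|_\op\le1$. By Proposition~\ref{prop:two},
\[
 \|Z_\sigma^\top\rho Z_{\sigma'}\|^2\le4\|\widetilde C_\sigma\rho\,\widetilde C_{\sigma'}\|^2\le6912\Delta_* .
\]
The submatrix of $M$ with row blocks in $\sigma$ and column blocks in $\sigma'$ is
\[
 M_{\sigma\sigma'}=(Z_\sigma-E_\sigma)^\top\rho\,(Z_{\sigma'}-E_{\sigma'}).
\]
Expanding and using the Cauchy--Schwarz inequality,
\[
 \|M_{\sigma\sigma'}-E_\sigma^\top\rho E_{\sigma'}\|\le\sqrt{6912\Delta_*}+\sqrt{56\Delta_\sigma}+\sqrt{56\Delta_{\sigma'}}\le84\sqrt\Delta .
\]
The trace norm of $E_\sigma^\top\rho E_{\sigma'}$ is at most $28\sqrt{\Delta_\sigma\Delta_{\sigma'}}\le14\Delta$. Consequently
\[
 \ip{B_{\sigma\sigma'}}{M_{\sigma\sigma'}}\le84\,\|B_{\sigma\sigma'}\|\sqrt\Delta+14\,\|B\|_\op\,\Delta .
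\]
This also holds trivially if $\sigma$ or $\sigma'$ is empty.

Now choose $\sigma$ uniformly among all subsets of $[m]$. For $i\ne j$, the probability that $i\in\sigma$ and $j\in\sigma'$ is $\frac14$, and the diagonal blocks of $M$ vanish. So the left-hand side has mean $\frac14\tr(BM)$, while $\EE\|B_{\sigma\sigma'}\|\le\frac12\|B\|$. We get $\tr(BM)\le168\|B\|\sqrt\Delta+56\|B\|_\op\Delta$, as required.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main} and Corollary~\ref{cor:twosided}]
Let $Q$ be a symmetric block-diagonal matrix and put $\widehat M=QMQ$. Assume that $\|Q\|_\op\le q$ and $I+\widehat M\ge\eta I$, where $0<\eta\le1\le q$, and put $\lambda=q^4/\eta$. We claim that
\begin{equation}\label{eq:logdet}
 -\log\det(I+\widehat M)\le120000\,\lambda\Delta .
\end{equation}
Since $\tr\widehat M=0$ and $-\log(1+x)\le-x+\frac{x^2}{1+x}$, the left-hand side is at most
\[
 \Psi:=\tr\big(\widehat M^2(I+\widehat M)^{-1}\big).
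\]
The matrix $B=Q\widehat M(I+\widehat M)^{-1}Q$ satisfies $\tr(BM)=\Psi$, $\|B\|^2\le\lambda\Psi$ and $\|B\|_\op\le\lambda$. By Proposition~\ref{prop:many},
\[
 \Psi\le336\sqrt{\lambda\Psi\Delta}+112\lambda\Delta\le\tfrac12\Psi+56560\,\lambda\Delta,
\]
which proves \eqref{eq:logdet}.

For the theorem, take $Q=(I+C^2)^{-1/2}$. Then $I+\widehat M=Q(I+C\Sigma C)Q\ge\frac12I$, so we may take $\lambda=2$, and the left-hand side of \eqref{eq:logdet} equals $2\log\DD(C^2)$. Inequality \eqref{eq:geometric} is the case $X_1=\dots=X_m$, in which $\det(I+C^2\Sigma)=\det(I+\sum_jC_{K_j}^2)$.

For the lower bound in the corollary, take $Q=C^{-1}$. Then $I+\widehat M=\Sigma$, and we may take $\lambda=\delta^{-5}$.

The upper bound is elementary. Given $X_1,\dots,X_{j-1}$, the vector $X_j$ is Gaussian with some covariance $\Gamma_j\le I$, and $\prod_j\det\Gamma_j=\det\Sigma$. By Anderson's inequality, the conditional probability that $X_j\in K_j$ is at most $\gamma_{\Gamma_j}(K_j)\le(\det\Gamma_j)^{-1/2}\gamma(K_j)$. Multiply over $j$.
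\end{proof}

Finally, Euclidean balls show that the squares in Theorems~\ref{thm:main} and~\ref{thm:two} are needed.

\begin{exm}\label{ex:balls}
Fix $t\in(0,1)$, and let $K\subseteq\RR^d$ be the centered ball of radius $\sqrt{(1-t)d}$. By rotation invariance $C_K=t_dI$ for some number $t_d$. Cram\'er's theorem for $|G|^2$ shows that, as $d\to\infty$,
\[
 t_d\to t\qquad\text{and}\qquad-\frac2d\log\gamma(K)\to-t-\log(1-t).
\]
Suppose that $R\ge\DD(C^r)^{c'}$ always held, for some fixed $r,c'>0$. Take $X_1=\dots=X_m$ and $K_j=K$, and let $m\to\infty$. This gives $\gamma(K)^{-1}\ge(1+t_d^r)^{c'd/2}$, and hence
\[
 c'\log(1+t^r)\le-t-\log(1-t).
\]
The right-hand side is of order $t^2$ as $t\to0$, so $r\ge2$.

Similarly, let $T\subseteq K$ be a centered ball whose radius tends to $0$. Then $C_T\to I$, while the ratio for $K$ and $T$ equals $1/\gamma(K)$. So the quantity $\|C_KC_T\|^2=\tr(C_K^2C_T^2)$ in Theorem~\ref{thm:two} cannot be replaced by $\tr(C_K^rC_T^r)$ with $0<r<2$. In particular it cannot be replaced by $\tr(C_KC_T)$, which governs the additive bound of \cite{DNS}.
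\end{exm}

\end{document}
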